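\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\A{{\cal A}}
\def\EE{{\cal E}}
\def\Z{\bar{\cal Z}}
\def\e{\varepsilon}
\def\w{\widehat}
\def\ww{\widetilde}
\def\p{\partial}

\title{Direction and size of optimal portfolios via a one-dimensional heat equation generated by Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which properties of the optimal portfolio are shared by all investors when the drift is an unobserved linear Gaussian process. Utilities may be non-concave, but optimal claims must be bounded below and have a moment of order greater than one. Under a definiteness condition on the Kalman gain, automatic when returns do not feed back into the drift, the optimal portfolio is a nonnegative mixture of utility-free funds given by a heat equation in one space variable. For independent identical stocks with constant coefficients and nonnegative mean reversion and premium, we find exactly when all investors are long and when all are short. We also show that indirect utilities inherit the Arrow--Pratt order in all states if and only if the lowest eigenvalue of the heat equation is multiple. For $n$ such stocks with zero long-run premium, a less risk averse investor always holds at least as large a position if and only if $n\ge2$.
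\end{abstract}

\section{Introduction}
This paper concerns a market with a bank account and $n$ stocks whose excess returns satisfy $d\ww R=\ww a\,dt+\sigma\,dw$. The drift $\ww a$ solves a linear It\^o equation and is not observed. Investors maximize the expected utility of terminal wealth, and they all use the same Kalman estimate $\w a$. A logarithmic investor buys a single stock exactly when $\w a>0$. Certainty equivalence fails for other utilities (Kuwana (1995)), and the hedging demand can then reverse the position. How good must the estimate be before \emph{every} investor buys? And does the less risk averse of two investors take the larger position?

For power and exponential utilities, the portfolio can be computed from Riccati equations; see Kim and Omberg (1996) and Wachter (2002) for observed drifts, and Brendle (2006) for filtered ones. Dokuchaev (2015) restored a form of certainty equivalence for some power utilities by modifying the filter. Longo and Mainini (2015) studied the sign and size of the position for HARA investors when the unknown drift is constant in time.

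For general utilities, Lakner (1998) expressed the strategy as a conditional expectation of a Malliavin derivative. Dokuchaev (2005), whose model we use, expressed it through the gradient of the solution of a degenerate linear parabolic equation in $n+1$ space variables. Neither formula displays the sign of the position. Souganidis and Zariphopoulou (2026) obtained closed forms for general utilities in a model where the likelihood ratio is a function of the current observation. In our model it depends on the whole path.

The comparison of positions goes back to Pratt (1964). Xia (2011) proved, for a deterministic market price of risk, that the order of risk aversion passes to the indirect utilities and hence to the positions; see also Borell (2007). In general complete markets, Dybvig and Wang (2012) and Beiglb\"ock, Muhle-Karbe and Temme (2012) compare terminal payoffs instead of positions.

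We show that the $n$ derivatives of Dokuchaev's solution with respect to the filter are determined by its derivative with respect to the last variable. The link is a heat equation whose space variable is calendar time and whose initial value is the forecast of the drift (Theorem \ref{T1}). This requires Condition \ref{C}, which covers Lakner's model with time dependent coefficients as well as models with mean-reverting returns.

The representation answers both questions for independent identical stocks with constant coefficients. For example, take one stock with a steady-state filter, long-run premium $\bar m>0$, and long-run variance ratio ${\rm VR}\ne1$. Then, whatever the horizon, all investors are long if and only if
\[
\w a(t)\ge\frac{\bar m}{1+\sqrt{\rm VR}}.
\]
With zero long-run premium, Xia's comparison of positions is true for two or more stocks and false for one. This is a case of a spectral criterion (Theorem \ref{T2}) that allows matrix and time dependent coefficients.

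\section{The model and definitions}
All amounts are measured in units of the bank account. On $[0,T]$, let
\[
d\ww R=\ww a\,dt+\sigma\,dw,\qquad
d\ww a=\alpha(\delta-\ww a)\,dt+b\,d\ww R+\beta\,dW .
\]
Here $w$ and $W$ are $n$-dimensional Wiener processes, $\ww a(0)$ is Gaussian, and these three are independent. The $n\times n$ matrices $\sigma,\alpha,b,\beta$ and the vector $\delta$ are deterministic and continuous in time, and $\sigma,\beta$ are invertible. Set $Q=(\sigma\sigma^\top)^{-1}$ and $\ww\alpha=\alpha-b$. Let $\F_t$ be the completed filtration of $\ww R$.

\subsubsection*{The filter and the risk neutral measure}
By Theorem 10.3 of Liptser and Shiryaev (2000), the estimate $\w a(t)=\E\{\ww a(t)|\F_t\}$ and its error covariance $\gamma(t)$ satisfy
\begin{gather*}
d\w a=(\alpha\delta-\ww\alpha\w a)\,dt+\Gamma Q\,dI,\qquad \Gamma=\gamma+b\sigma\sigma^\top,\\
\gamma'=\beta\beta^\top-\alpha\gamma-\gamma\alpha^\top-\gamma Q\gamma .
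\end{gather*}
Here $dI=d\ww R-\w a\,dt$, and $\int\sigma^{-1}dI$ is an $\F_t$-Wiener process. (The terms containing $b$ are printed differently in Dokuchaev (2005).) Set
\[
y(t)=\int_0^t\w a^\top Q\,d\ww R-\frac12\int_0^t\w a^\top Q\w a\,ds,\qquad \Z=e^{y(T)}.
\]
Since $\w a$ is Gaussian, Novikov's condition holds on short intervals. Hence $d\P_*=\Z^{-1}d\P$ is a probability measure on $\F_T$, under which $\int\sigma^{-1}d\ww R$ is a Wiener process. The variable $y(T)$ is a quadratic Gaussian functional, so it has an exponential moment under $\P$. Thus
\begin{equation}\label{mom}
\E_*\Z^{q}=\E\Z^{q-1}<\infty\quad\hbox{for some }q>1.
\end{equation}

We assume the following throughout.
\begin{condition}\label{C}
The matrix $b\sigma\sigma^\top$ is symmetric and continuously differentiable, and there is $\e\in\{1,-1\}$ such that
\[
G=\e\Gamma,\qquad N=\e\,(\Gamma'+\ww\alpha\Gamma+\Gamma\ww\alpha^\top+\Gamma Q\Gamma)
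\]
are positive definite on $(0,T]$.
\end{condition}
If $b=0$, the condition holds with $\e=1$, $G=\gamma$ and $N=\beta\beta^\top$. The case $\e=-1$ describes mean-reverting returns; see Corollary \ref{steady}.

\subsubsection*{The investors}
The wealth generated by an $\F_t$-predictable strategy $\pi$ satisfies $d\ww X=\pi^\top d\ww R$, $\ww X(0)=X_0$, and must be bounded below. The aim is to maximize $\E U(\ww X(T))$ subject to $\ww X(T)\in\w D$, where $\w D$ is an interval bounded below, $X_0\in\w D$ and $U(X_0)>-\infty$.

Suppose that the measurable function $F(z,\lambda)$ maximizes $zU(X)-\lambda X$ over $X\in\w D$, and that $\E_*F(\Z,\w\lambda)=X_0$. Then the strategy replicating $F(\Z,\w\lambda)$ is optimal (Dokuchaev (2005), Theorem 3.1). If $\w\lambda>0$, then $f(l)=F(e^l,\w\lambda)$ maximizes $U(X)-\w\lambda e^{-l}X$. It is therefore nondecreasing in $l$, whether or not $U$ is concave.

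\begin{definition}
An investor is a nondecreasing function $f:\R\to\R$, bounded below, such that $\E_*|f(y(T))|^q<\infty$ for some $q>1$. The investor's strategy is the one that replicates $f(y(T))$ from the wealth $\E_*f(y(T))$. The investor is regular if $f\in C^1$, $f'>0$ and $f(\R)=(0,\infty)$.
\end{definition}
Regular investors correspond to $C^2$ utilities with $U''<0$ and the Inada conditions, through $U'(f(l))=\w\lambda e^{-l}$. Their risk tolerance $-U'/U''$ equals $f'\circ f^{-1}$. Goal-achieving investors are the functions $f=\mathbb I_{[c,\infty)}$.

\section{Problem statement and preliminary results}
Fix $t\in(0,T)$. Start the Markov process $(\w a,y)$ at time $t$ from $(x,y)\in\R^n\times\R$, and set
\begin{equation}\label{V}
V(x,y,t)=\E_*^{x,y,t}f(y(T)),\qquad
\Pi(x,y,t)=Q(t)\,[\Gamma(t)\nabla_xV+x\,V_y].
\end{equation}
These are the solution of the parabolic equation of Dokuchaev (2005) and the associated portfolio. For a given utility and a given $x$, the variable $y$ parametrizes the current wealth $V$. For a regular investor, the marginal indirect utility at this wealth is the multiplier $\w\lambda e^{-y}$. Hence $V_y$ is the \emph{risk tolerance of the indirect utility}.

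Our problem is to describe the direction of $\Pi$ as $f$ ranges over all investors, and to decide when $V_y$ and the size of $\Pi$ are ordered in the following sense.

\begin{definition}
A regular investor $f_1$ is bolder than a regular investor $f_2$ if $f_1'\circ f_1^{-1}\ge f_2'\circ f_2^{-1}$. A quantity $\Psi$, depending on the investor and the state, is ordered at $(x,t)$ if $\Psi_1(x,y_1,t)\ge\Psi_2(x,y_2,t)$ whenever $f_1$ is bolder than $f_2$ and $V_1(x,y_1,t)=V_2(x,y_2,t)$.
\end{definition}

\subsection*{An operator on the remaining horizon}
Let $H=L_2([t,T];\R^n)$, with $\langle u,g\rangle=\int_t^Tu^\top Qg\,ds$. Let $Du=u'+\ww\alpha u$. On the Sobolev space $H^1\subset H$, define the form
\[
\EE(u,g)=u(t)^\top G(t)^{-1}g(t)+\int_t^T(Du)^\top N^{-1}Dg\,ds .
\]
Let $\A$ be the self-adjoint operator in $H$ associated with $\EE$. Integration by parts shows that, with $\psi=N^{-1}Du$,
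\begin{equation}\label{A}
Q\A u=-\psi'+\ww\alpha^\top\psi,\qquad \psi(t)=G(t)^{-1}u(t),\qquad\psi(T)=0 .
\end{equation}
This operator has eigenvalues $0<\nu_1\le\nu_2\le\dots$ and an orthonormal basis of eigenfunctions $\phi_k$, all depending on $t$.

The forecast $\bar a(s)=\E^{x,t}\,\w a(s)$ solves $D\bar a=\alpha\delta$, $\bar a(t)=x$. Set $\omega_k=\nu_k+\e$ and
\begin{equation}\label{m}
m_k=\EE(\bar a,\phi_k)=x^\top G(t)^{-1}\phi_k(t)+\int_t^T(\alpha\delta)^\top N^{-1}D\phi_k\,ds .
\end{equation}

\begin{lemma}\label{L1}
(i) We have $\omega_k>0$, $\sum_k\nu_k^{-1}<\infty$, and
\begin{equation}\label{pars}
\sum_k\frac{\phi_k(t)\phi_k(t)^\top}{\nu_k}=G(t),\qquad
\sum_k\frac{m_k^2}{\nu_k}=\EE(\bar a,\bar a).
\end{equation}
No eigenfunction vanishes at $t$. In particular, the eigenvalues are simple if $n=1$.

(ii) Given $\w a(t)=x$, there are variables $\xi_k$, independent and standard normal under $\P_*$, such that
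\[
y(T)-y(t)=l_0(x)+\e\zeta,\qquad \zeta=\sum_k\frac{(\xi_k+\e m_k)^2}{2\omega_k}.
\]
Here $l_0(x)=-\frac12x^\top\Gamma(t)^{-1}x+l_0(0)$.
\end{lemma}
Diagonalizing a Gaussian likelihood ratio is classical (Shepp (1966)). So is the link between quadratic functionals and Sturm--Liouville operators (see Pitman and Yor (1982)).

\section{Main results: Solution via one-dimensional heat equation}
Let $u(\tau,\cdot)=e^{-\tau\A}\bar a$. Thus $u(\tau,s)\in\R^n$ solves
\begin{equation}\label{heat}
Q\,\p_\tau u=(\p_s-\ww\alpha^\top)N^{-1}(\p_s+\ww\alpha)u,\qquad u(0,s)=\bar a(s),\qquad s\in[t,T],
\end{equation}
with the boundary conditions in (\ref{A}). Define
\begin{equation}\label{h}
h(\tau)=-e^{-\e\tau}\p_\tau u(\tau,t)=\sum_km_k\phi_k(t)e^{-\omega_k\tau},\qquad\tau>0.
\end{equation}
The vectors $h(\tau)$ are affine in $x$ and do not depend on the investor.

\begin{theorem}\label{T1}
For every investor and every $t\in(0,T)$, the function $V$ is infinitely differentiable in $(x,y)$, $V_y\ge0$, and
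\begin{equation}\label{main}
\Pi(x,y,t)=Q(t)\int_0^\infty h(\tau)\,V_y(x,y+\e\tau,t)\,d\tau ,
\end{equation}
where the integral converges absolutely. The investor's strategy is $\pi(t)=\Pi(\w a(t),y(t),t)$, $dt\times d\P$-almost everywhere.
\end{theorem}
So the whole portfolio, including the hedging demand, is determined by the indirect risk tolerance at the current value of the filter. Only wealth levels above the current one matter if $\e=1$, and only levels below it if $\e=-1$.

For a power investor $f(l)=e^{\mu l}$, formula (\ref{main}) becomes
\[
\Pi=\mu VQ\sum_k\frac{m_k\phi_k(t)}{\nu_k+\e(1-\mu)},
\]
which equals $VQx$ at $\mu=1$. The known Riccati solutions are thus Laplace transforms of $h$. The results below use positivity properties of $h$ itself.

Define the \emph{exposure} $\Lambda=x^\top G(t)^{-1}\sigma(t)\sigma(t)^\top\Pi$. If $\delta\equiv0$, then (\ref{m}), (\ref{h}) and (\ref{main}) give
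\begin{equation}\label{h0}
\Lambda=\int_0^\infty h_0(\tau)V_y(x,y+\e\tau,t)\,d\tau,\qquad h_0(\tau)=\sum_km_k^2e^{-\omega_k\tau}.
\end{equation}
\begin{corollary}
If $\delta\equiv0$, then $\Lambda\ge0$ for every investor. If also $b=0$, this reads $\w a^\top\gamma^{-1}\sigma\sigma^\top\pi\ge0$.
\end{corollary}

\begin{theorem}\label{T2}
\begin{itemize}
\item[(i)] For any $n$, $\delta$ and $t\in(0,T)$, the indirect risk tolerance $V_y$ is ordered at $(x,t)$ for all $x$ if and only if $\nu_1=\nu_2$. For $n=1$, it therefore fails to be ordered at some $x$ for every $t$.
\item[(ii)] Let $\delta\equiv0$, $n\ge2$ and $t\in(0,T)$. The exposure $\Lambda$ is ordered at $(x,t)$ for all $x$ if and only if $\nu_1=\nu_2$.
\item[(iii)] Let $\delta\equiv0$ and $n=1$. For every $t$ sufficiently close to $T$, there is $x$ such that $\Lambda$ is not ordered at $(x,t)$.
\end{itemize}
\end{theorem}
We do not know whether the conclusion of (iii) holds for every $t$.

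\section{Special cases: Independent identical stocks}
In this section $n\ge1$, the matrices $\sigma,\alpha,b,\beta,\gamma(0)$ are constant multiples of the identity, and $\delta$ has equal constant components. We identify them with scalars and assume that $\ww\alpha\ge0$ and $\alpha\delta\ge0$. Then $\e N=\beta^2+\sigma^2(\alpha^2-\ww\alpha^2)$ is constant, and $\A$ is the direct sum of $n$ copies of a scalar operator. Let $\varphi>0$ be the first eigenfunction of that operator, and set
\[
c_+=\frac{G(t)\,\alpha\delta}{N},\qquad
c_-=c_+\left(1-\frac{\varphi(T)+\ww\alpha\int_t^T\varphi(s)\,ds}{\varphi(t)}\right).
\]

\begin{theorem}\label{T3}
Fix a state $(x,y,t)$ and a stock $i$.
\begin{itemize}
\item[(i)] $\Pi_i\ge0$ for every investor if and only if $x_i\ge c_+$.
\item[(ii)] $\Pi_i\le0$ for every investor if and only if $x_i\le c_-$.
\end{itemize}
Both statements remain true if only regular investors, or only goal-achieving investors, are admitted.
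\end{theorem}
Investors thus take opposite sides exactly on the interval $(c_-,c_+)$. Its upper end does not depend on $T$; for $b=0$ it equals $\gamma(t)\alpha\delta/\beta^2$.

\begin{corollary}\label{steady}
Let $\kappa=(\alpha^2+\beta^2/\sigma^2)^{1/2}$, let $\gamma(0)=\sigma^2(\kappa-\alpha)$ be the steady-state variance, and let $0<\ww\alpha\ne\kappa$. Then Condition \ref{C} holds with $\e={\rm sign}(\kappa-\ww\alpha)$, and
\[
c_+=\frac{\bar m}{1+\sqrt{\rm VR}},\qquad\hbox{where}\quad
\bar m=\frac{\alpha\delta}{\ww\alpha},\quad
{\rm VR}=\lim_{s\to\infty}\frac{{\rm Var}\,\ww R_i(s)}{\sigma^2s}.
\]
\end{corollary}
For $\e=-1$, the observed market here is a complete mean-reverting market of the type studied by Wachter (2002).

\begin{corollary}\label{AP}
Consider two regular investors with the same current wealth, the first bolder than the second.
\begin{itemize}
\item[(i)] Let $\delta=0$. The inequalities $|\Pi_{1,i}|\ge|\Pi_{2,i}|$ hold for all such pairs and all $x,t,i$ if and only if $n\ge2$.
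\item[(ii)] Let $n\ge2$, $\e=1$ and $x_i\ge c_+$. If one of the two investors has nonincreasing absolute risk aversion, then $\Pi_{1,i}\ge\Pi_{2,i}\ge0$.
\end{itemize}
\end{corollary}

\section{Appendix: Proofs}
The letter $C$ denotes positive constants that may change from line to line.

\medskip\noindent{\it Proof of Lemma \ref{L1}.}
Let $\Phi(s,r)$ be the transition matrix of $Du=0$. The map
\[
J(e,g)(s)=\Phi(s,t)G(t)^{1/2}e+\int_t^s\Phi(s,r)N(r)^{1/2}g(r)\,dr
\]
is an isometry of $\R^n\times L_2$ onto $(H^1,\EE)$. It is a Hilbert--Schmidt operator into $H$. Put $K=JJ^*$. Then $\EE(Kg,u)=\langle g,u\rangle$, so $K=\A^{-1}$, and $K$ has finite trace. Its kernel with respect to $Q(r)dr$ is $\Phi(s,r)P(r)$ for $s\ge r$, where
\begin{equation}\label{P}
P'=N-\ww\alpha P-P\ww\alpha^\top,\qquad P(t)=G(t).
\end{equation}

The functions $\phi_k/\sqrt{\nu_k}$ form an orthonormal basis of $(H^1,\EE)$, and $\EE(\Phi(\cdot,t)G(t)e,u)=e^\top u(t)$. Parseval's identity gives (\ref{pars}). For an eigenfunction $\phi$, the pair $(\phi,N^{-1}D\phi)$ solves a homogeneous linear first-order system, by (\ref{A}). If $\phi(t)=0$, both components vanish at $t$, so $\phi\equiv0$.

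Define the Volterra operator $(Mg)(s)=\int_t^s\Phi(s,r)\Gamma(r)Q(r)g(r)\,dr$. The filter equation gives
\[
\int_t^Tg^\top Q\,d\ww R=\langle g,\bar a\rangle+\int_t^T\bigl((1+M^*)g\bigr)^\top Q\,dI,\qquad g\in H.
\]
Under $\P$, these variables are Gaussian with the positive definite covariance operator $(1+M)(1+M^*)$. For $s\ge r$, the kernel of $M+M^*+MM^*$ is
\[
\Phi(s,r)\Bigl[\Gamma(r)+\int_t^r\Phi(r,r')(\Gamma Q\Gamma)(r')\Phi(r,r')^\top dr'\Bigr].
\]
By the definition of $N$, the bracket multiplied by $\e$ solves (\ref{P}). Hence the covariance operator is $1+\e K$, and its eigenvalues $\omega_k/\nu_k$ are positive.

Let $\xi_k=\int_t^T\phi_k^\top Q\,d\ww R$. These variables are independent under both measures. They are standard normal under $\P_*$, and normal with mean $m_k/\nu_k$ and variance $\omega_k/\nu_k$ under $\P$. They generate the increments of $\ww R$ on $[t,T]$. By martingale convergence, $y(T)-y(t)$ is the sum of their log-likelihood ratios:
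\[
y(T)-y(t)=\sum_k\Bigl[\frac{\e(\xi_k+\e m_k)^2}{2\omega_k}-\frac{\e m_k^2}{2\nu_k}-\frac12\ln\frac{\omega_k}{\nu_k}\Bigr].
\]
The three series converge separately by (i). Finally, $\e\EE(\bar a,\bar a)-x^\top\Gamma(t)^{-1}x$ does not depend on $x$. $\Box$

\begin{proposition}\label{P1}
Under $\P_*$, the variable $\zeta$ has a density $p(v)=p(v;x)$ that is smooth on $\R\times\R^n$ and positive exactly for $v>0$. For every $\mu<\omega_1$, the function $p$ and all its derivatives are $O(e^{-\mu v})$, locally uniformly in $x$, and $\int_0^\infty|h(\tau)|e^{\mu\tau}d\tau<\infty$. Moreover,
\begin{equation}\label{grad}
\Gamma(t)\nabla_xp=-\e\,h*p',
\end{equation}
where $p'=\p_vp$, and $h$ is extended by zero to negative arguments.
\end{proposition}
{\it Proof.} For ${\rm Re}\,z>-\omega_1$,
\begin{equation}\label{lap}
\w p(z):=\E_*e^{-z\zeta}=\prod_k\Bigl(1+\frac z{\omega_k}\Bigr)^{-1/2}\exp\Bigl(-\frac{m_k^2z}{2(\omega_k+z)}\Bigr).
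\end{equation}
On the line ${\rm Re}\,z=-\mu$, each power and each exponential is bounded in modulus by its value at $-\mu$. There are infinitely many factors, so $\w p$ decays faster than every power of $|z|$. Differentiation in $x$ multiplies $\w p$ by functions of polynomial growth in $z$. Fourier inversion on this line gives the smoothness and the bounds.

The first term of $\zeta$ has a positive continuous density on $(0,\infty)$, and zero belongs to the support of the sum of the other terms. Hence $p>0$ on $(0,\infty)$.

By (\ref{pars}) and the Cauchy--Schwarz inequality, $\sum_k|m_k||\phi_k(t)|/(\omega_k-\mu)<\infty$. This proves the bound for $h$. By (\ref{m}), $\Gamma(t)\nabla_xm_k=\e\phi_k(t)$. Therefore
\[
\Gamma(t)\nabla_x\w p(z)=-\e z\,\w p(z)\sum_k\frac{m_k\phi_k(t)}{\omega_k+z},
\]
which is the Laplace transform of (\ref{grad}). $\Box$

Term by term, (\ref{grad}) is the familiar recurrence for the derivative of a noncentral chi-square density in its noncentrality parameter.

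\medskip\noindent{\it Proof of Theorem \ref{T1}.}
We first show that, for some $\mu<\omega_1$,
\begin{equation}\label{growth}
|f(c+\e v)|\le Ce^{\mu v},\qquad v\ge0,
\end{equation}
locally uniformly in $c\in\R$. For $\e=-1$, the left side is bounded. Let $\e=1$. Conditioning on $\F_t$ shows that $\E_*|f(c+\zeta)|^q<\infty$ for at least one pair $(c,x)$. For every $\omega>\omega_1$, the first term of $\zeta$ gives $\P_*(\zeta>v)\ge C^{-1}e^{-\omega v}$. Since $f$ is nondecreasing, Chebyshev's inequality gives $f(c+v)\le Ce^{\omega v/q}$. Choose $\omega<q\omega_1$. The bound extends to other $c$ by translation and monotonicity.

By Lemma \ref{L1},
\[
V(x,y,t)=\int_\R f(l)\,p\bigl(\e(l-y-l_0(x));x\bigr)\,dl .
\]
Proposition \ref{P1} and (\ref{growth}) allow differentiation under the integral. So $V$ is smooth, and
\begin{equation}\label{Vy}
V_y=-\e\int_0^\infty f(y+l_0+\e v)\,p'(v)\,dv .
\end{equation}
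Also $V_y\ge0$, because $f$ is nondecreasing. The vector field $\Gamma(t)\nabla_x+x\p_y$ annihilates $y+l_0(x)$. Hence (\ref{grad}) gives
\begin{align}
Q^{-1}\Pi&=-\e\int_0^\infty f(y+l_0+\e v)\,(h*p')(v)\,dv\label{Pi1}\\
&=\int_\R(h*p)\bigl(\e(l-y-l_0)\bigr)\,df(l),\label{Pi2}
\end{align}
where the second line follows by integration by parts. Fubini's theorem, (\ref{Vy}) and (\ref{Pi1}) yield (\ref{main}).

It remains to identify the strategy. If $f$ is smooth with bounded derivatives, then $\pi=\Pi$ by It\^o's formula for the martingale $V(\w a(t),y(t),t)$. The required regularity of $V$ holds because the state equation becomes linear after $\w a\w a^\top$ is adjoined, as in Lemma 4.1 of Dokuchaev (2005).

For general $f$, let $f_j$ be the convolution of $\min(f,j)$ with a smooth probability density on $[0,1/j]$. Then $|f_j|\le|f|+C$, and $f_j\to f$ outside a countable set. Since $y(T)$ has no atoms, $f_j(y(T))\to f(y(T))$ in $L_q(\P_*)$. By the Doob and Burkholder--Davis--Gundy inequalities, $\pi_j\to\pi$ in $dt\times d\P_*$-measure. By dominated convergence in (\ref{Pi1}), $\Pi_j\to\Pi$ pointwise. $\Box$

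\medskip
By (\ref{Vy}) and (\ref{Pi1}), both quantities in Theorem \ref{T2} have the form
\[
\Psi=-\e\int_0^\infty f(y+l_0+\e v)\,g'(v)\,dv,
\]
with $g=p$ for $V_y$ and $g=h_0*p$ for $\Lambda$. The sufficiency part of the next statement is the standard single-crossing argument; compare Karlin (1968) and Dybvig and Wang (2012).

\begin{proposition}\label{P2}
$\Psi$ is ordered at $(x,t)$ if and only if $\rho=g'/p$ is nonincreasing on $(0,\infty)$.
\end{proposition}
{\it Proof.} Let $\rho$ be nonincreasing, and let $f_1$ be bolder than $f_2$. Then $f_2^{-1}(f_1(l))-l$ is nondecreasing. So the continuous function
\[
S(v)=\e\,[f_1(y_1+l_0+\e v)-f_2(y_2+l_0+\e v)]
\]
changes sign at most once, from minus to plus. Equality of wealth means that $\int Sp\,dv=0$. Thus either $S\equiv0$ on $(0,\infty)$, and $\Psi_1=\Psi_2$, or $S$ changes sign at some $v_*>0$. In the latter case,
\[
\Psi_1-\Psi_2=\int_0^\infty S(v)\,[\rho(v_*)-\rho(v)]\,p(v)\,dv\ge0 .
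\]

Conversely, suppose that $\rho(v_1)<\rho(v_2)$ with $0<v_1<v_2$. Take $y=-l_0$; translation of $f$ then gives examples for any other $y$. Let
\begin{equation}\label{bump}
f(l)=\eta e^l+\int_{-\infty}^l\chi(r)\,dr,
\end{equation}
where $\eta>0$ and $\chi\ge0$ is continuous with compact support. By (\ref{mom}), $f(\theta l+c)$ is a regular investor for $\theta$ near $1$. Its risk tolerance is $\theta$ times that of $f$.

Let $\varpi(dv)=f'(\e v)p(v)\,dv$ and $\bar v=\int v\,d\varpi/\int d\varpi$. By the implicit function theorem, there is a curve $c(\theta)$ along which wealth is constant, with $c(1)=0$ and $c'(1)=-\e\bar v$. Along this curve,
\[
\frac{d\Psi}{d\theta}\Big|_{\theta=1}=-\int(v-\bar v)\,\rho(v)\,\varpi(dv).
\]
Choose $\chi$ so that $\chi(\e v)p(v)$ consists of two narrow bumps of unit mass at $v_1$ and $v_2$, and then choose $\eta$ small. The derivative is then close to $-\frac12(v_2-v_1)(\rho(v_2)-\rho(v_1))<0$. So a bolder investor with the same wealth has a strictly smaller $\Psi$. $\Box$

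\begin{proposition}\label{P3}
If $\nu_1=\nu_2$, then $p(\cdot\,;x)$ is log-concave for every $x$. If $\nu_1<\nu_2$ and $m_1=0$, it is not log-concave.
\end{proposition}
For a single noncentral chi-square variable with at least two degrees of freedom, log-concavity is known (Finner and Roters (1997)). We use the theorem of Pr\'ekopa (1973) that marginals of log-concave functions are log-concave.

\smallskip\noindent{\it Proof.} Let $\nu_1=\nu_2$. The sum of the first two terms of $\zeta$ has density $Ce^{-\omega_1v}B(v)$, where $B(v)=I_0(c\sqrt v)\,\mathbb I_{\{v\ge0\}}$ for some $c\ge0$. The modified Bessel function satisfies $I_0(c\sqrt v)=\prod_k(1+c^2v/j_k^2)$, where $j_k$ are the positive zeros of $J_0$. Hence $B$ is nondecreasing and log-concave on $\R$.

Put $Y(\xi)=\sum_{k=3}^L(\xi_k+\e m_k)^2/(2\omega_k)$. The $L$th partial sum of $\zeta$ has density
\[
Ce^{-\omega_1v}\int_{\R^{L-2}}B(v-Y(\xi))\exp\bigl(\omega_1Y(\xi)-|\xi|^2/2\bigr)\,d\xi .
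\]
The first factor of the integrand is log-concave in $(v,\xi)$, since $Y$ is convex. The second is log-concave, since $\omega_1\le\omega_k$. By Pr\'ekopa's theorem, the density is log-concave. Log-concavity of a law is preserved under weak limits, so $p$ is log-concave.

Now let $\nu_1<\nu_2$ and $m_1=0$. By (\ref{lap}),
\[
\int_0^\infty e^{-\eta v}e^{\omega_1v}p(v)\,dv\sim C\eta^{-1/2},\qquad\eta\downarrow0.
\]
So $e^{\omega_1v}p(v)$ is not integrable. If it were log-concave, it would therefore be nondecreasing. The integral would then be at least of order $\eta^{-1}$, a contradiction. $\Box$

\medskip\noindent{\it Proof of Theorem \ref{T2}.}
Since $\phi_1(t)\ne0$, the affine function $m_1$ vanishes at some $x$. Thus (i) follows from Propositions \ref{P2} and \ref{P3}. From now on, let $\delta\equiv0$ and $g=h_0*p$.

\smallskip{\it Step 1: sufficiency in (ii).} Integration by parts gives
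\[
\frac{g'(v)}{p(v)}=\sum_km_k^2\int_0^\infty\omega_ke^{-\omega_k\tau}\Bigl[1-\frac{p(v-\tau)}{p(v)}\Bigr]d\tau .
\]
If $\nu_1=\nu_2$, then $p$ is log-concave, and every term is nonincreasing in $v$. So $\Lambda$ is ordered.

\smallskip{\it Step 2: an obstruction.} Suppose that $\Lambda$ is ordered at $(x,t)$ for all $x$. By (\ref{grad}), $x^\top\nabla_x\ln p=-g'/p$, which is nondecreasing in $v$. Integrating along the segment from $0$ to $x$, we obtain
\begin{equation}\label{MLR}
p(v;x)/p(v;0)\ \hbox{ is nondecreasing in $v>0$ for every }x .
\end{equation}
For $\eta>0$, give $v$ the density proportional to $e^{(\omega_1-\eta)v}p(v;x)$, and let ${\cal L}_x$ be the law of $\eta v$. Then (\ref{MLR}) implies
\begin{equation}\label{TP}
{\cal L}_x([1,2])\,{\cal L}_0([2,3])\le{\cal L}_x([2,3])\,{\cal L}_0([1,2]).
\end{equation}
Put $d_k=\omega_k-\omega_1+\eta$. By (\ref{lap}), the Laplace transform of ${\cal L}_x$ is
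\[
\prod_k\Bigl(1+\frac{\eta z}{d_k}\Bigr)^{-1/2}
\exp\Bigl(-\frac{\eta\,m_k^2\omega_k}{2d_k^2}\cdot\frac z{1+\eta z/d_k}\Bigr).
\]
Suppose that, along a family of triples $(t,x,\eta)$,
\begin{equation}\label{three}
\sum_{k\ge2}\frac\eta{d_k}\to0,\qquad
\frac{m_1^2\omega_1}\eta\to0,\qquad
\sum_{k\ge2}\frac{\eta\,m_k^2\omega_k}{2d_k^2}=1 .
\end{equation}
Then the transforms of ${\cal L}_0$ and ${\cal L}_x$ tend to $(1+z)^{-1/2}$ and $e^{-z}(1+z)^{-1/2}$. The limit laws are the gamma law of shape $1/2$ and its translate by $1$. On $(1,\infty)$, the ratio of the second density to the first is proportional to $\sqrt{v/(v-1)}$, which is strictly decreasing. Hence (\ref{TP}) eventually fails along the family. It remains to arrange (\ref{three}).

\smallskip{\it Step 3: necessity in (ii).} Let $n\ge2$ and $\nu_1<\nu_2$. Fix $t$ and a ray of vectors $x\ne0$ on which $m_1=0$. By (\ref{pars}), not all $m_k$ vanish on it. For each $\eta$, choose $x$ on this ray to satisfy the last relation in (\ref{three}). The first two hold as $\eta\to0$.

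\smallskip{\it Step 4: proof of (iii).} Let $n=1$ and $\Delta=T-t\to0$. We write $\asymp$ for two-sided bounds with constants independent of $\Delta$. The kernel of $K$ lies between two positive constants. So we may take $\phi_1>0$, and the equation $\phi_1=\nu_1K\phi_1$ gives
\[
\nu_1\asymp\Delta^{-1},\qquad \phi_1\asymp\Delta^{-1/2}\ \hbox{ on }[t,T].
\]
By the definition of $J$, the operator $K$ is the sum of a nonnegative operator of rank one and a nonnegative operator with trace $O(\Delta^2)$. Hence $\sum_{k\ge2}\nu_k^{-1}={\rm tr}\,K-\|K\|=O(\Delta^2)$.

By (\ref{A}), the function $\psi=N^{-1}D\phi_1$ satisfies
\[
\psi(s)=\nu_1\int_s^T\Phi(r,s)Q(r)\phi_1(r)\,dr\asymp\Delta^{-3/2}(T-s).
\]
Using (\ref{pars}) and $\EE(\phi_1,\phi_1)=\nu_1$, we get
\[
\sum_{k\ge2}\frac{\phi_k(t)^2}{\nu_k}=G(t)-\frac{\phi_1(t)^2}{\nu_1}
=\frac{G(t)}{\nu_1}\int_t^TN\psi^2ds\asymp\Delta .
\]
Take $\eta=\Delta^{-7/4}$. Then $d_k/\nu_k\to1$ and $\omega_k/\nu_k\to1$, uniformly in $k\ge2$. The first sum in (\ref{three}) is therefore $O(\Delta^{1/4})$. Since $m_k=x\phi_k(t)/G(t)$, the last relation in (\ref{three}) holds for some $x$ with $x^2\asymp(\eta\Delta)^{-1}$. For this $x$,
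\[
m_1^2\omega_1/\eta\asymp\eta^{-2}\Delta^{-3}=\Delta^{1/2}\to0 .
\]
This completes the proof. $\Box$

\medskip\noindent{\it Proof of Theorem \ref{T3}.}
Let $(\lambda_j,\varphi_j)$ be the normalized eigenpairs of the scalar operator $\A_0$, with $\lambda_1=\nu_1$ and $\varphi_1=\varphi$. The function $\varphi$ is positive on $[t,T]$, since $\A_0^{-1}$ has a positive continuous kernel. Set
\[
k_\tau(s)=\sum_je^{-\lambda_j\tau}\varphi_j(t)\varphi_j(s).
\]
The coefficient (\ref{m}) of $\varphi_j$ in the $i$th coordinate is
\[
\frac1{G(t)}\Bigl[(x_i-c_+)\varphi_j(t)+c_+\Bigl(\varphi_j(T)+\ww\alpha\int_t^T\varphi_j\,ds\Bigr)\Bigr].
\]
Therefore
\begin{equation}\label{hi}
h_i(\tau)=\frac{e^{-\e\tau}k_\tau(t)}{G(t)}\,[x_i-c(\tau)],\qquad
c(\tau)=c_+\Bigl(1-\frac{k_\tau(T)+\ww\alpha\int_t^Tk_\tau\,ds}{k_\tau(t)}\Bigr).
\end{equation}
We claim that
\begin{equation}\label{c}
c_-\le c(\tau)\le c_+,\qquad c(0+)=c_+,\qquad c(\infty)=c_- .
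\end{equation}

For scalar $g\in H^1$, direct computation gives
\[
\EE(\varphi g,\varphi g)-\nu_1\|\varphi g\|^2=\EE(\varphi g,\varphi g)-\EE(\varphi,\varphi g^2)=\int_t^TN^{-1}\varphi^2(g')^2ds .
\]
So $g\mapsto e^{\nu_1\tau}\varphi^{-1}e^{-\tau\A_0}(\varphi g)$ is the semigroup of a diffusion on $[t,T]$, reflected at both ends and reversible for $\varphi^2Q\,ds$. It preserves nonnegative nonincreasing functions, because two copies of the diffusion can be joined when they meet. Apply it to normalized indicators of $[t,t+\eta]$ and let $\eta\to0$. It follows that
\[
\bar k_\tau(s)=\frac{e^{\nu_1\tau}k_\tau(s)}{\varphi(t)\varphi(s)}
\]
is nonnegative and nonincreasing in $s$. Hence $0\le k_\tau(s)/k_\tau(t)\le\varphi(s)/\varphi(t)$, which gives the inequalities in (\ref{c}).

Next, $\int_t^T\bar k_\tau\varphi^2Q\,ds=1$. By monotonicity, $k_\tau(s)$ stays bounded as $\tau\to0$ for each $s>t$. In contrast, $k_\tau(t)\to\sum_j\varphi_j(t)^2$, and this sum is infinite because evaluation at $t$ is not bounded in the $L_2$ norm. Dominated convergence gives $c(0+)=c_+$. As $\tau\to\infty$, the first term of $k_\tau$ dominates uniformly in $s$, so $c(\infty)=c_-$. This proves (\ref{c}).

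If $x_i\ge c_+$, then $h_i\ge0$. If $x_i\le c_-$, then $h_i\le0$. By (\ref{main}), this proves sufficiency in both statements.

If $x_i<c_+$, then $h_i<0$ near zero, so $(h_i*p)(v)<0$ for small $v>0$. If $x_i>c_-$, then $h_i(\tau)\sim Ce^{-\omega_1\tau}$ at infinity. In that case
\[
\int_0^\infty e^{\mu v}(h_i*p)(v)\,dv=\w p(-\mu)\int_0^\infty e^{\mu\tau}h_i(\tau)\,d\tau>0
\]
for $\mu<\omega_1$ close to $\omega_1$, so $(h_i*p)(v)>0$ for some $v>0$.

In either case, (\ref{Pi2}) shows that the goal-achieving investor with jump at $y+l_0+\e v$ has $\Pi_i$ of the same strict sign as $(h_i*p)(v)$. So does the regular investor (\ref{bump}) with $\chi$ concentrated near that point and $\eta$ small. This proves necessity. $\Box$

\medskip\noindent{\it Proof of Corollary \ref{steady}.}
Here $\gamma$ is constant, $\Gamma=\sigma^2(\kappa-\ww\alpha)$ and $\e N=\sigma^2(\kappa^2-\ww\alpha^2)$. So Condition \ref{C} holds, and $c_+=\alpha\delta/(\kappa+\ww\alpha)$. Further,
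\[
\ww R(s)-\E\ww R(s)=\int_0^s\Bigl[1+\frac{\kappa-\ww\alpha}{\ww\alpha}\bigl(1-e^{-\ww\alpha(s-r)}\bigr)\Bigr]dI(r).
\]
Hence ${\rm VR}=(\kappa/\ww\alpha)^2$, and the formula follows. $\Box$

\medskip\noindent{\it Proof of Corollary \ref{AP}.}
Every eigenvalue of $\A$ has multiplicity $n$. If $\delta=0$, then (\ref{main}) and (\ref{hi}) show that $\Pi$ is a nonnegative multiple of $x$. Ordering $\Lambda$ is then the same as ordering all $|\Pi_i|$. So (i) follows from Theorem \ref{T2}(ii),(iii).

For (ii), fix $(x,t)$. Each $V_j$ is a bijection of $\R$ onto $(0,\infty)$ with positive derivative. Let $R_j=(\p_yV_j)\circ V_j^{-1}$. By Theorem \ref{T2}(i), $R_1\ge R_2$. Thus $V_2^{-1}-V_1^{-1}$ is nondecreasing, and $V_1(y_1+\tau)\ge V_2(y_2+\tau)$ for $\tau\ge0$.

If investor $j$ has nonincreasing absolute risk aversion, then $f_j$ is convex. Hence $V_j$ is convex in $y$, and $R_j$ is nondecreasing. For either value of $j$, it follows that
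\[
R_1(V_1(y_1+\tau))\ge R_2(V_2(y_2+\tau)),\qquad\tau\ge0.
\]
These are the weights in (\ref{main}) for $\e=1$. Since $h_i\ge0$, the result follows. $\Box$

\subsection*{References}
\begingroup\parindent0pt\parskip3pt
M. Beiglb\"ock, J. Muhle-Karbe, J. Temme, Utility maximization, risk aversion, and stochastic dominance, {\it Math. Financ. Econ.} {\bf 6} (2012), 1--13.

C. Borell, Monotonicity properties of optimal investment strategies for log-Brownian asset prices, {\it Mathematical Finance} {\bf 17} (2007), 143--153.

S. Brendle, Portfolio selection under incomplete information, {\it Stoch. Processes Appl.} {\bf 116} (2006), 701--723.

N. Dokuchaev, Optimal solution of investment problems via linear parabolic equations generated by Kalman filter, {\it SIAM J. Control Optim.} {\bf 44} (2005), 1239--1258.

N. Dokuchaev, Optimal portfolio with unobservable market parameters and certainty equivalence principle, arXiv:1502.02352 (2015).

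P.H. Dybvig, Y. Wang, Increases in risk aversion and the distribution of portfolio payoffs, {\it J. Economic Theory} {\bf 147} (2012), 1222--1246.

H. Finner, M. Roters, Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons, {\it Statistica Sinica} {\bf 7} (1997), 771--787.

S. Karlin, {\it Total positivity}, Stanford University Press, 1968.

T.S. Kim, E. Omberg, Dynamic nonmyopic portfolio behavior, {\it Rev. Financial Studies} {\bf 9} (1996), 141--161.

Y. Kuwana, Certainty equivalence and logarithmic utilities in consumption/investment problems, {\it Mathematical Finance} {\bf 5} (1995), 297--310.

P. Lakner, Optimal trading strategy for an investor: the case of partial information, {\it Stoch. Processes Appl.} {\bf 76} (1998), 77--97.

R.S. Liptser, A.N. Shiryaev, {\it Statistics of random processes. I. General theory}, 2nd ed., Springer, 2000.

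M. Longo, A. Mainini, Learning and portfolio decisions for HARA investors, arXiv:1502.02968 (2015).

J. Pitman, M. Yor, A decomposition of Bessel bridges, {\it Z. Wahrsch. Verw. Gebiete} {\bf 59} (1982), 425--457.

J.W. Pratt, Risk aversion in the small and in the large, {\it Econometrica} {\bf 32} (1964), 122--136.

A. Pr\'ekopa, On logarithmic concave measures and functions, {\it Acta Sci. Math. (Szeged)} {\bf 34} (1973), 335--343.

L.A. Shepp, Radon--Nikodym derivatives of Gaussian measures, {\it Ann. Math. Statist.} {\bf 37} (1966), 321--354.

P. Souganidis, T. Zariphopoulou, On the optimal portfolio problem with partial information and related mean field games with relative performance criteria, arXiv:2605.14519 (2026).

J.A. Wachter, Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, {\it J. Financial Quant. Anal.} {\bf 37} (2002), 63--91.

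J. Xia, Risk aversion and portfolio selection in a continuous-time model, {\it SIAM J. Control Optim.} {\bf 49} (2011), 1916--1937.
\endgroup

\end{document}
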